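# Flicker, chirality and the rotating after-images of Billock and Tsou

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one of Billock and Tsou's experiments (PNAS, 2007), concentric rings surrounded by uniform flicker evoke a rotating fan, although the stimulus is rotation-invariant. We study this motion in the one-layer Amari equation with a balanced difference-of-Gaussians kernel and a real-analytic sigmoid. The flicker is a scalar control acting on a bounded annulus. Take any localised, non-radial, linearly stable stationary response to a radial stimulus that is not symmetric across the annulus. We prove that weak zero-mean flicker of any prescribed period can set this pattern into stable rotation if and only if the pattern has no mirror symmetry. In that case a generic waveform does so. Static radial stimuli never sustain rotation. For odd sigmoids near the Turing threshold, under non-resonance conditions, we also show that low-contrast rings with a blurred luminous surround produce a stable twisted fan. On suitable annuli, weak sinusoidal flicker rotates this fan at all but a discrete set of frequencies.

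## 1. Introduction

Regular geometric images evoke illusory contours at right angles to their own, and these contours are often seen to move (MacKay, 1957). Billock and Tsou (2007) separated the physical image from the illusory one by placing a small pattern next to an empty flickering field. A fan (funnel pattern) then evokes rings (tunnel pattern). Conversely, rings evoke a fan, and this fan rotates.

Tamekue, Prandi and Chitour (2022) proposed to describe these effects in the primary visual cortex (V1) by the equation of Amari (1977),

$$\partial_t a=-a+\mu\,\omega*f(a)+I. \tag{NF}$$

Here $a$ is the cortical activity, $\omega$ the interaction kernel, $f$ the response function, $\mu>0$ the coupling strength and $I$ the sensory input. They showed that the passage from fans to rings in Billock and Tsou's experiment requires a nonlinear $f$, and they reproduced it numerically without flicker. In a later work (Tamekue et al., 2024) they suggested that flicker is instead what causes the illusory motion.

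The rotating fan is harder to explain. Rings and uniform flicker are invariant under all rotations and reflections of the visual field, so the input selects neither a position for the blades nor a direction of motion. Moreover, (NF) contains no adaptation, delay or asymmetric connection.

Our main result, Theorem 3, determines when weak flicker rotates an after-image. It applies to every localised, non-radial, linearly stable stationary state, provided the radial stimulus is not symmetric across the flickering annulus. A pattern with a mirror axis does not rotate. A *chiral* pattern, one with no mirror axis, rotates under generic weak flicker of any given period. There is no smallness or genericity assumption on the coupling, the static stimulus or the analytic sigmoid. The proof shows that the Lie brackets generated by the single flicker control detect every failure of mirror symmetry.

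Proposition 2 shows that rotation is impossible without flicker, and Proposition 5 gives the angular velocity to second order. Theorem 6 then constructs a stable chiral fan next to a low-contrast tunnel stimulus, near the Turing threshold and under non-resonance conditions, and proves that sinusoidal flicker rotates it.

We end with related work. Nicks et al. (2021) obtained rotating after-images numerically in a model with adaptation. Tamekue et al. (2023) obtained a static fan by adding two rays to the tunnel stimulus. Bolelli and Prandi (2024) treated flicker in the contraction regime. There the response inherits all symmetries of the input, so rings can drift radially but no fan appears. Moving patterns have also been produced by structured inputs (Ziepke et al., 2018) and by delays (Parks and Kilpatrick, 2026).

The expectation that a driven system drifts unless a symmetry forbids it is known as Curie's principle in the theory of ratchets (Reimann, 2002; Denisov et al., 2014). Krupa (1990) proved generic drift statements within the class of all equivariant vector fields, and Buttà and Negrini (2008) proved directed transport for a class of driven one-dimensional oscillators. Motion produced by a cycle of deformations is also the mechanism of viscous swimming (Shapere and Wilczek, 1989). What is new here, to our knowledge, is a proof of the principle for a fixed neural field equation, in which only the waveform may be chosen.

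**Notation.** We set $\mathbb T=\mathbb R/2\pi\mathbb Z$, $M=\mathbb R\times\mathbb T$ and $\mathcal X=L^2(M)\cap L^\infty(M)$. Integrals without a stated domain are over $M$ or $\mathbb R$, according to the integrand. The coordinates $(x_1,x_2)=(\log r,\theta)$ identify the punctured visual field with $M$ (Ermentrout and Cowan, 1979). Rotations act by $R_\theta u(x)=u(x_1,x_2-\theta)$, and a function is *radial* if it depends only on $x_1$. We write $\partial_2=\partial/\partial x_2$. The bracket of vector fields is $[U,V]=DV\cdot U-DU\cdot V$, and $e^{tV}$ is the flow of $V$.

## 2. Neuronal field equation

### 2.1 Assumptions on model parameters

The response $f$ is bounded and real-analytic on $\mathbb R$, with $f'>0$. Let $\gamma_\sigma$ be the centred Gaussian density on $\mathbb R$ of variance $\sigma^2$. The kernel is

$$\omega(x)=\gamma_\sigma(x_1)\gamma_\sigma(x_2)-\gamma_{\kappa\sigma}(x_1)\gamma_{\kappa\sigma}(x_2),\qquad \sigma>0,\ \kappa>1 .$$

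We write $Kv=\omega*v$, regarding $v$ as $2\pi$-periodic in $x_2$. Then $Ke^{i\xi\cdot x}=W(|\xi|)e^{i\xi\cdot x}$, where

$$W(r)=e^{-\sigma^2r^2/2}-e^{-\kappa^2\sigma^2r^2/2}.$$

The function $W$ is positive for $r>0$ and has a unique, non-degenerate maximum at some $q>0$. We put $\mu_c=1/W(q)$. On functions $v(x_1)e^{inx_2}$, the operator $K$ is convolution in $x_1$ with

$$\omega_n=e^{-\sigma^2n^2/2}\gamma_\sigma-e^{-\kappa^2\sigma^2n^2/2}\gamma_{\kappa\sigma}.$$

The operators $\partial_2^jK$ are bounded on every $L^p(M)$ and from $L^2$ to $L^\infty$. If $v$ is bounded or integrable, then $Kv$ is real-analytic.

The input is

$$I(x,t)=S(x_1)+\varphi(t)\mathbf 1_P(x_1). \tag{1}$$

The static image $S\in L^\infty(\mathbb R)$ includes the mean luminance. The bounded open interval $P$ is the flickering annulus. The waveform $\varphi$ is $T$-periodic and belongs to

$$\mathcal W_T=\Big\{\varphi\in L^1(0,T):\int_0^T\varphi=0\Big\}.$$

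In the experiments the physical pattern lies on one side of the annulus. We express this by the following condition.

**(A)** $S$ is not almost everywhere equal to its reflection about the midpoint of $P$.

### 2.2 Mathematical preliminaries

**Definition (Stable after-image).** Let $a_*\in L^\infty(M)$ solve $a_*=S+\mu Kf(a_*)$, and put $\psi=\partial_2a_*$ and $g=f'(a_*)$. We call $a_*$ a *stable after-image* of $S$ if:

- $\psi$ is a non-zero element of $L^2(M)$;
- the self-adjoint operator $\mathcal H=1/g-\mu K$ on $L^2(M)$ is non-negative, with $0$ as a simple isolated eigenvalue.

It is *mirror symmetric* if $a_*(x_1,\theta-x_2)=a_*(x_1,x_2)$ for some $\theta$, and *chiral* otherwise.

Differentiating the stationary equation gives $\psi=\mu K(g\psi)$, so $g\psi$ lies in the kernel of $\mathcal H$. The second condition is therefore linear stability modulo rotations.

**Remark 1.** No stable after-image exists if $\mu\sup f'<\mu_c$, since $\mathcal H$ is then positive definite. None exists for linear $f$ either, since $\mathcal H$ is then a Fourier multiplier with no kernel in $L^2$.

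Define the linearisation $L$ and the phase functional $\ell$ by

$$Lv=-v+\mu K(gv),\qquad \ell(v)=c_*\int g\psi v,\qquad c_*=\Big(\int g\psi^2\Big)^{-1}.$$

They satisfy $L\psi=0$, $\ell\circ L=0$ and $\ell(\psi)=1$. Moreover,

$$\ell(Kw)=\frac{c_*}{\mu}\int\psi w,\qquad \ell(\mathbf 1_P)=c_*\int \mathbf 1_P\,\partial_2f(a_*)=0. \tag{2}$$

**Lemma 1.** *For a stable after-image, $\psi\in L^1(M)$ and $\partial_2^j\psi\in\mathcal X$ for all $j\ge0$. There are $C,c>0$ such that*
$$\|e^{tL}v-\ell(v)\psi\|_{\mathcal X}\le Ce^{-ct}\|v\|_{\mathcal X}\qquad(t\geq0).$$

*Proof.* The regularity follows from $\psi=\mu K(g\psi)$. The operator $\mathcal A=\sqrt g\,\mathcal H\sqrt g$ is non-negative, and $0$ is a simple isolated eigenvalue with eigenfunction $e=\sqrt g\,\psi$. Since $L=-g^{-1/2}\mathcal Ag^{1/2}$, the decay estimate holds in $L^2$. It extends to $L^\infty$ by variation of constants, because $K$ maps $L^2$ to $L^\infty$.

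For integrability we use the conjugation of Combes and Thomas (1973). The family $e^{isx_1}\mathcal Ae^{-isx_1}$ is $C^1$ in $s$ in operator norm. Hence so is the projection onto its kernel, which is spanned by $e^{isx_1}e$. Apply this projection to a compactly supported function not orthogonal to $e$. We find that $s\mapsto e^{isx_1}e$ is differentiable in $L^2$ at $0$. Thus $x_1e\in L^2$, and so $e\in L^1$. ∎

### 2.3 Static stimuli

The next result holds for every $\mu$ and needs no localisation. Its proof adapts the energy-flux argument of Gallay and Slijepčević (2001).

**Proposition 2.** *Let $\varphi=0$. If a solution $a\in C([0,T];L^\infty(M))$ of (NF) satisfies $a(T)=R_\theta a(0)$ for some $\theta$, then it is stationary.*

*Proof.* Put $b=f(a)$ and $\varrho=e^{-\eta|x_1|}$ with $0<\eta\le1$, and let $F'(s)=sf'(s)$. The quantity
$$E=\int\varrho\,\big(F(a)-Sb-\tfrac\mu2\,bKb\big)$$
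satisfies $E(T)=E(0)$ and

$$\dot E=-\int\varrho f'(a)(\partial_ta)^2+\frac\mu2\int\partial_tb\,\big(\varrho Kb-K(\varrho b)\big).$$

We have $|\varrho Kb-K(\varrho b)|\le C\eta\varrho$ and $\int\varrho\le C/\eta$. By Cauchy–Schwarz, $D_\eta=\int_0^T\!\int\varrho f'(a)(\partial_ta)^2$ therefore obeys $D_\eta\le C(\eta D_\eta)^{1/2}$. Letting $\eta\to0$ gives $\partial_ta=0$. ∎

## 3. Rotation induced by flicker

**Theorem 3.** *Let $a_*$ be a stable after-image of $S$ and let $T>0$. There are a ball $\mathcal B$ about $0$ in $\mathcal W_T$ and a $C^\infty$ function $\Delta:\mathcal B\to\mathbb R$, with $\Delta(0)=0$, such that the following hold.*

*(i) For $\varphi\in\mathcal B$, equation (NF) with input (1) has a solution $a_\varphi$ with*

$$a_\varphi(t+T)=R_{\Delta(\varphi)}a_\varphi(t),\qquad \sup_{0\le t\le T}\|a_\varphi(t)-a_*\|_{\mathcal X}=O(\|\varphi\|_1).$$

*If $\|a(0)-a_*\|_{\mathcal X}$ is small, then for some $\theta$ the difference $a(t)-R_\theta a_\varphi(t)$ tends to $0$ exponentially in $\mathcal X$.*

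*(ii) If $a_*$ is mirror symmetric, then $\Delta\equiv0$.*

*(iii) If $a_*$ is chiral and (A) holds, there is a non-zero continuous homogeneous polynomial $\Delta_p$ on $\mathcal W_T$, of some degree $p\ge2$, with*

$$\Delta(\varphi)=\Delta_p(\varphi)+O(\|\varphi\|_1^{p+1}).$$

*In particular, for every $\varphi$ in the open dense set $\{\Delta_p\neq0\}$, we have $\Delta(\delta\varphi)\ne0$ for all sufficiently small $\delta\neq0$.*

Thus the pattern keeps its shape up to a small error and turns with mean angular velocity $\Delta/T$. Its mirror image turns the opposite way.

In the variable $u=a-S$, the equation reads

$$\dot u=Y(u)+\varphi(t)\mathbf 1_P,\qquad Y(u)=-u+\mu Kf(S+u).$$

The equilibrium $u_*=\mu Kf(a_*)$ is real-analytic on $M$. We regard $\mathbf 1_P$ as a constant vector field. The theorem rests on the following statement.

**Proposition 4.** *Assume (A). If $\ell(V(u_*))=0$ for every $V$ in the Lie algebra generated by $Y$ and $\mathbf 1_P$, then $a_*$ is mirror symmetric.*

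### 3.1 Proof of Theorem 3, assuming Proposition 4

*Step 1: construction.* The fields $Y$ and $Y_\pm=Y\pm\mathbf 1_P$ are smooth and complete on the affine space $u_*+\mathcal X$. We consider two kinds of families $\Phi_z$ with $\Phi_0=e^{TY}$.

- (a) $z=\varphi\in\mathcal W_T$, and $\Phi_z$ is the time-$T$ map.
- (b) Signs $\iota_1,\dots,\iota_m$ are fixed, $z=(t_1,\dots,t_m)\in\mathbb R^m$, and
$$\Phi_z=e^{(T-\sum t_j)Y}\circ e^{t_mY_{\iota_m}}\circ\dots\circ e^{t_1Y_{\iota_1}}.$$

In both cases, variation of constants gives

$$\Phi_z(u_*+v)=u_*+e^{-T}v+b(z)\mathbf 1_P+KG(z,v),$$

where $b$ and $G$ are smooth, with values in $\mathbb R$ and $\mathcal X$, and vanish at the origin.

We solve $\Phi_z(u_*+v)=R_\Delta(u_*+v)$ with $\ell(v)=0$. Rotations do not act smoothly on $\mathcal X$, so we first apply

$$B_\Delta=(R_\Delta-e^{-T})^{-1}=\sum_{j\ge0}e^{-jT}R_{-(j+1)\Delta}.$$

The equation becomes

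$$v-B_\Delta\big(u_*-R_\Delta u_*+b(z)\mathbf 1_P+KG(z,v)\big)=0. \tag{3}$$

The left side is $C^\infty$ in $(z,v,\Delta)$. Indeed, $\mathbf 1_P$ is radial, and $\theta\mapsto R_\theta K$ and $\theta\mapsto R_\theta u_*$ are smooth in norm, with bounded derivatives of every positive order.

Up to the factor $(1-e^{-T})^{-1}$, the derivative of (3) at the origin is
$$(v,\Delta)\mapsto v-e^{TL}v-\Delta\psi .$$
By Lemma 1 this is an isomorphism from $\ker\ell\times\mathbb R$ onto $\mathcal X$. The implicit function theorem gives a smooth, locally unique solution $(v(z),\Delta(z))$. By (3), $\partial_2v(z)\to0$ in $\mathcal X$ as $z\to0$. Case (a) defines $\Delta(\varphi)$ and $a_\varphi$.

Put $d(z)=\Phi_z(u_*)-u_*$. The solution has size $O(\|d(z)\|)$. Linearising (3) and applying $\ell$ gives

$$\Delta(z)=-\ell(d(z))+O(\|z\|\,\|d(z)\|). \tag{4}$$

In case (a), $d(\varphi)=\int_0^T\varphi(t)e^{(T-t)L}\mathbf 1_P\,dt+O(\|\varphi\|_1^2)$. Hence (2) and (4) give $\Delta(\varphi)=O(\|\varphi\|_1^2)$.

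*Step 2: stability.* Let $u_\varphi=u_*+v(\varphi)$. Choose $m$ with $\|e^{mTL}w-\ell(w)\psi\|\le\|w\|/4$ for all $w\in\mathcal X$. As $(\varphi,w)\to0$,

$$\Phi_\varphi^m(u_\varphi+w)=R_{m\Delta}u_\varphi+e^{mTL}w+o(\|w\|),$$
$$R_{m\Delta-\ell(w)}u_\varphi=R_{m\Delta}u_\varphi+\ell(w)\psi+o(\|w\|).$$

For small $\varphi$ and $w$ we therefore have
$$\Phi_\varphi^m(u_\varphi+w)=R_{m\Delta-\ell(w)}(u_\varphi+w'),\qquad \|w'\|\le\|w\|/2 .$$
Rotations are isometries that commute with $\Phi_\varphi$, so this can be iterated. The phase shifts are summable, and (i) follows.

*Step 3: mirror symmetric patterns.* A reflection $\varsigma$ fixing $a_*$ commutes with $\Phi_\varphi$, preserves $\ker\ell$ and satisfies $\varsigma R_\Delta=R_{-\Delta}\varsigma$. So $(\varsigma v,-\Delta)$ also solves (3). By uniqueness $\Delta=0$.

*Step 4: chiral patterns.* By Taylor's theorem it suffices to show that some derivative of $\Delta$ at $0\in\mathcal W_T$ is non-zero. Suppose that all of them vanish.

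Take a family (b) in which both signs occur, and restrict $z$ to the hyperplane $\sum\iota_jt_j=0$. If all $t_j$ are small and positive, $\Phi_z$ is the time-$T$ map of a waveform in $\mathcal W_T$ of norm $\sum t_j$. Thus $\Delta(z)=O(\|z\|^p)$ for every $p$ on an open cone of the hyperplane. The whole Taylor series of $\Delta(z)$ on the hyperplane therefore vanishes, so the same bound holds for times of either sign.

Let $V$ be an iterated bracket of $Y_+$ and $Y_-$ of order $j\ge2$. Replace each field by its flow at time $\eta$, and each bracket by a group commutator. The resulting map $C_\eta$ satisfies
$$C_\eta(u_*)=u_*\pm\eta^jV(u_*)+O(\eta^{j+1}).$$
This is the standard formula for commutators of flows (Mauhart and Michor, 1992). It is an identity between Taylor expansions, so it holds in Banach spaces.

The total time spent along each of $Y_+$ and $Y_-$ in $C_\eta$ is zero. Hence $e^{TY}\circ C_\eta$ belongs to a family (b) and lies in the hyperplane. By (4), its rotation angle is $\mp\eta^j\ell(V(u_*))+O(\eta^{j+1})$. So $\ell(V(u_*))=0$.

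Also $Y(u_*)=0$ and $\ell(\mathbf 1_P)=0$. Proposition 4 now contradicts chirality. ∎

### 3.2 Proof of Proposition 4

We first enlarge the Lie algebra until it acts separately on each circle $\{x_1=y\}$. We then isolate single angular frequencies and read off the symmetry. After a translation, $P=(-l,l)$.

*Step 1: a maximal family.* Consider the smooth vector fields on $L^\infty(M)$ of the form

$$V(u)=cu+h(x_1)+K\Psi(x_1,u). \tag{5}$$

Here $c\in\mathbb R$ and $h\in L^\infty(\mathbb R)$. The function $\Psi(x_1,s)$ is measurable in $x_1$ and smooth in $s$, and each $\partial_s^j\Psi$ is bounded for bounded $s$.

Call a set of such fields *null* if $\ell(V(u_*))=0$ for every $V$ in the Lie algebra it generates. By Zorn's lemma there is a maximal null set $\mathcal G$ containing $Y$ and $\mathbf 1_P$. By maximality, $\mathcal G$ is a vector space, and it contains every bracket of its elements that is again of the form (5).

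The set $\mathcal G$ is also closed under limits in which $c$ is fixed, while $h$ and each $\partial_s^j\Psi(x_1,u_*)$ converge boundedly almost everywhere. Indeed, a bracket evaluated at $u_*$ is a finite sum of nested expressions built from $u_*$, the functions $h$, and the multilinear maps

$$(w_1,\dots,w_j)\mapsto K\big(\partial_s^j\Psi(x_1,u_*)\,w_1\cdots w_j\big). \tag{6}$$

These expressions converge boundedly almost everywhere, and $g\psi\in L^1$.

Let $\mathcal C\subset L^\infty(\mathbb R)$ be the space of radial constant fields in $\mathcal G$. It is weak-$*$ closed. To see this, note that by the Krein–Šmulian theorem it suffices to consider bounded sequences. By Mazur's lemma in $L^2(e^{-|x_1|}dx_1)$, the weak-$*$ limit of such a sequence is an almost everywhere limit of convex combinations.

Write $\langle h,\chi\rangle$ for the field $u\mapsto K(h\,\chi(S+u))$. We claim that

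$$\mathbf 1_E,h_1,\dots,h_m\in\mathcal C\ \Longrightarrow\ \langle \mathbf 1_Eh_1\cdots h_m,\chi\rangle\in\mathcal G\quad\text{for all }\chi\in C^\infty(\mathbb R). \tag{7}$$

We have $[\mathbf 1_E,Y]=-\mathbf 1_E+\mu\langle\mathbf 1_E,f'\rangle$ and $[h_1,\langle h,\chi\rangle]=\langle hh_1,\chi'\rangle$. Hence $\langle\mathbf 1_E,f^{(j)}\rangle\in\mathcal G$ for all $j\ge1$.

These derivatives span a dense subspace of $C^\infty(\mathbb R)$. Indeed, a compactly supported distribution annihilating them annihilates all translates of $f'$, by analyticity. Since $f'\in L^1$ and $\int f'>0$, the Fourier transform of the distribution vanishes near $0$, hence everywhere. This proves (7) for $m=0$. Brackets with the $h_i$ give the general case.

*Step 2: $\mathcal C$ contains all even functions.* By (7), $v_P=K\mathbf 1_P$ belongs to $\mathcal C$, and so does $K(\mathbf 1_Pv_P^m)$ for every $m$. Hence $K(\mathbf 1_P\chi(v_P))\in\mathcal C$ for every continuous $\chi$.

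Put $Q(x)=\int_0^x\omega_0=\int_{-\infty}^x\omega_0$. On $(0,\infty)$, the function $Q$ is first strictly concave and then decreases to $0$. So $Q(x)/x$ is strictly decreasing there, and

$$v_P(x)=Q(l+x)+Q(l-x)>Q(2l)=v_P(l)\qquad(|x|<l).$$

Also $v_P'(l)=\omega_0(2l)-\omega_0(0)<0$. Consequently there is $l'<l$ such that every even continuous function supported in $\{l'<|x|<l\}$ has the form $\mathbf 1_P\chi(v_P)$.

Let $r\in L^1(\mathbb R)$ annihilate $\mathcal C$. The even part of the analytic function $Kr$ vanishes on $(l',l)$, hence everywhere. Since $K$ is injective on $L^1(\mathbb R)$, the function $r$ is odd. By weak-$*$ closedness, $\mathcal C$ contains every even bounded function.

*Step 3: $\mathcal C=L^\infty(\mathbb R)$.* We now know that $1\in\mathcal C$. By (7), $\mathcal G$ contains the dilation $Z=\mu\langle1,f\rangle-Y$, which is the field $Z(u)=u$. For even $h$ it also contains $\langle h,\mathrm{id}\rangle$, and hence
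$$[Z,\langle h,\mathrm{id}\rangle]=-K(hS).$$

For $r$ as above, we get $\int(Kr)\,hS=0$ for all even $h$. Since $Kr$ is odd, its product with the odd part of $S$ vanishes almost everywhere. By (A), $Kr$ vanishes on a set of positive measure, so $r=0$. Thus $\mathcal C=L^\infty(\mathbb R)$.

By (7) and the binomial formula, $\mathcal G$ contains $u\mapsto K(hu^m)$ for all $h\in L^\infty(\mathbb R)$ and all $m$. By density it contains $u\mapsto K(h\Psi(u))$ for all $\Psi\in C^\infty(\mathbb R)$.

*Step 4: fields carried by one circle.* Write $u_y=u(y,\cdot)$. For $w\in C(\mathbb T)$ with Fourier coefficients $\hat w(n)$, set

$$K_yw(x)=\sum_n\omega_n(x_1-y)\hat w(n)e^{inx_2}.$$

On bounded continuous functions define the fields $V_{y,\Psi}(u)=K_y\Psi(u_y)$.

In Step 3, let each $h$ run through an approximate identity at some point $y$. Since $u_*$ is continuous, the nested expressions (6) converge uniformly. Therefore $\ell(V(u_*))=0$ on the Lie algebra generated by the $V_{y,\Psi}$. The same holds on its closure $\mathfrak g$ for norm convergence of all derivatives at $u_*$, which is again a Lie algebra. As in (2),

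$$\ell(K_yw)=\frac{c_*}{\mu}\int_{\mathbb T}\psi_y\,w. \tag{8}$$

*Step 5: isolating a frequency.* Put $E_{yz}u=K_yu_z$, so that $E_{yy}=V_{y,\mathrm{id}}\in\mathfrak g$. For linear fields the bracket is the operator commutator, up to sign.

Let $\mathsf w(d)$ be the Fourier multiplier $(\omega_n(d))_n$ in $x_2$. Then $E_{yz}E_{y'z'}=\mathsf w(z-y')E_{yz'}$. Direct computation gives

$$C:=[E_{yy},E_{zz}]=\pm\,\mathsf w(y-z)(E_{yz}-E_{zy}),\qquad [E_{yy},[E_{yy},C]]=\mathsf w(0)^2C .$$

Multipliers in $x_2$ commute with all the $E_{yz}$. Hence $\mathfrak g$ contains the product of $C$ with any polynomial in $\mathsf w(0)^2$.

The numbers $\omega_n(0)$, $n\geq0$, are positive and eventually decrease strictly to $0$. So there is $n_0\geq 1$ such that, for $n\ge n_0$, the value $\omega_n(0)$ is taken only once and is isolated. Also, a bounded even multiplier $(m_n)$ composed with $E_{yz}$ has norm at most a constant times $\sup|m_n|$, because $\sum_n\|\omega_n\|_\infty<\infty$. Let $\Pi_n$ be the projection onto the frequencies $\pm n$. Polynomial approximation now gives

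$$\Pi_n(E_{yz}-E_{zy})\in\mathfrak g\qquad\text{if }n\ge n_0\text{ and }\omega_n(y-z)\ne0 . \tag{9}$$

Fix $n\geq n_0$ and $y$. The last condition in (9) excludes at most two values of $z$. Take finitely many real weights $\alpha_z$ at the remaining points, put $\beta(x_1)=\sum\alpha_z\omega_n(x_1-z)$, and require

$$\beta(y)=0,\qquad \sum\alpha_z\hat\psi_z(n)=0. \tag{10}$$

Let $F=\Pi_n\sum\alpha_zE_{zy}$ and $F'=\Pi_n\sum\alpha_zE_{yz}$. By (9), $F-F'\in\mathfrak g$. Since $\beta(y)=0$, we have $[E_{yy},F-F']=\pm\omega_n(0)(F+F')$. Thus $\mathfrak g$ contains $F$, which is the field $u\mapsto\beta\,\Pi_nu_y$.

This field vanishes on the circle $x_1=y$. Its bracket with $V_{y,\Psi_1}$ is therefore $\pm\omega_n(0)U$, where
$$U(u)=\beta\,\Pi_n\Psi_1(u_y).$$
So $U\in\mathfrak g$. One more bracket, evaluated at $u=u_*$, gives

$$[U,V_{y',\Psi_2}](u)=\beta(y')\,K_{y'}\big(\Psi_2'(u_{y'})\,\Pi_n\Psi_1(u_y)\big)-\beta\,\Pi_nw$$

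for some $w\in C(\mathbb T)$. The last term is $\sum\alpha_zK_z\Pi_nw$, and $\ell$ annihilates it by (8) and (10). Applying (8) to the first term, we obtain, for $u=u_*$,

$$\beta(y')\int_{\mathbb T}\partial_2\big(\Psi_2(u_{y'})\big)\,\Pi_n\Psi_1(u_y)=0 .$$

The weights can be chosen to satisfy (10) and $\beta(y')\ne0$, unless $\omega_n(\cdot-y')$ lies in the span of the three functions of $z$
$$\omega_n(z-y),\qquad \operatorname{Re}\hat\psi_z(n),\qquad \operatorname{Im}\hat\psi_z(n).$$
Translates of $\omega_n$ are linearly independent, so this happens for at most three values of $y'$. By continuity the integral vanishes for every $y'$. In other words, for $u=u_*$,

$$\widehat{\Psi_2(u_{y'})}(n)\ \overline{\widehat{\Psi_1(u_y)}(n)}\in\mathbb R\qquad\text{for all }y,\ y',\ \Psi_1,\ \Psi_2\text{ and }|n|\ge n_0 . \tag{11}$$

*Step 6: the mirror.* Keep $u=u_*$. Choose $y$ with $u_y$ non-constant, and $\theta_0$ such that $c=u_y(\theta_0)$ is a regular value of $u_y$. The set $\Theta=u_y^{-1}(c)$ is finite. By analyticity, for a dense set of pairs $(y',s)$ the number $c'=u_{y'}(\theta_0+s)$ is a regular value of $u_{y'}$. Fix such a pair and put $\Theta'=u_{y'}^{-1}(c')$.

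Let $\Psi_1$ and $\Psi_2$ tend to the Dirac masses at $c$ and $c'$. By (11), the positive measure

$$\rho=\sum_{\theta\in\Theta,\ \theta'\in\Theta'}\frac{\delta_{\theta'-\theta}}{|u_y'(\theta)|\,|u_{y'}'(\theta')|}$$

has real Fourier coefficients for $|n|\ge n_0$. The difference between $\rho$ and its reflection is then both atomic and a trigonometric polynomial, so it is zero.

Since $s$ is an atom of $\rho$, so is $-s$. This means that $u(y',\theta-s)=u(y',\theta_0+s)$ for some $\theta\in\Theta$. The analytic function

$$(y',s)\mapsto\prod_{\theta\in\Theta}\big(u(y',\theta-s)-u(y',\theta_0+s)\big)$$

therefore vanishes on a dense set. One of its factors must vanish identically. So $u_*$, and hence $a_*=S+u_*$, is mirror symmetric. ∎

**Remark 2.** Step 3 of Section 3.1 also gives $\Delta\equiv0$ when $P=(-l,l)$ and $a_*$ is invariant under $x\mapsto-x$. Condition (A) rules out this second obstruction.

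### 3.3 Angular velocity

Theorem 3 concerns generic waveforms. The next formula, which does not need (A), applies to a given one. Define

$$\Omega(\nu)=\int\partial_2g\,\big|(i\nu-L)^{-1}\mathbf 1_P\big|^2,\qquad \tau=\int\partial_2g\,\big(K(g\mathbf 1_P)\big)^2 .$$

**Proposition 5.** *Let $a_*$ be a stable after-image, let $\nu=2\pi/T$, and let $\varphi\in\mathcal W_T$ have Fourier coefficients $\varphi_m$. As $\delta\to0$,*

$$\frac{\Delta(\delta\varphi)}{T}=-\frac{c_*\delta^2}{2}\sum_{m\ne0}|\varphi_m|^2\,\Omega(m\nu)+O(\delta^3). \tag{12}$$

*Moreover, $\Omega(\nu)=2\mu^2\tau\nu^{-4}+O(\nu^{-5})$ as $\nu\to\infty$. If $\tau\ne0$, the coefficient of $\delta^2$ in (12) is non-zero in both of the following cases:*

- *$\varphi(t)=\cos\nu t$, with $\nu$ outside a discrete subset of $(0,\infty)$;*
- *$\varphi\ne0$ is arbitrary and $\nu$ exceeds a threshold independent of $\varphi$.*

*Proof.* Put $v=a_{\delta\varphi}-a_*$. Since $\Delta=O(\delta^2)$, we have $v=\delta a_1+O(\delta^2)$ on $[0,T]$. Here $a_1$ is the periodic solution of $\dot a_1=La_1+\varphi\mathbf 1_P$ with $\ell(a_1)=0$. Its Fourier coefficients in time are $\varphi_m(im\nu-L)^{-1}\mathbf 1_P$.

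Apply $\ell$ to

$$\dot v=Lv+\delta\varphi\mathbf 1_P+\tfrac{\mu}{2}\delta^2K\big(f''(a_*)a_1^2\big)+O(\delta^3)$$

and integrate over a period. We have $v(T)-v(0)=-\Delta\psi+O(\delta^3)$ and $f''(a_*)\psi=\partial_2g$. Then (2) and Parseval's identity give (12).

Now put $z=1+i\nu$, $u_0=\mathbf 1_P$ and $u_{j+1}=\mu K(gu_j)$. For large $\nu$,
$$(i\nu-L)^{-1}\mathbf 1_P=\sum_jz^{-j-1}u_j .$$
Since $u_0$ is radial and $K\partial_2$ is antisymmetric,

$$\int\partial_2g\,u_0^2=\int\partial_2g\,u_0u_1=0,\qquad \int\partial_2g\,u_0u_2=\int gu_1\partial_2u_1=-\tfrac12\mu^2\tau .$$

Hence $|z|^2\Omega(\nu)=\mu^2\tau\,(|z|^{-2}-\operatorname{Re}z^{-2})+O(\nu^{-3})$, which is the stated expansion. The last assertions follow because $\Omega$ is even and is real-analytic on $(0,\infty)$. ∎

## 4. Billock and Tsou's rotating fan

We now show that a tunnel stimulus can produce a chiral after-image. In this section we assume in addition that

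$$f\text{ is odd},\quad f'(0)=1,\quad f'''(0)=-2;\qquad q>1,\quad q\notin\mathbb Z,\quad \tfrac34q^2\notin\mathbb Z. \tag{13}$$

An example is $f=\tanh$. Any negative value of $f'''(0)$ can be normalised to $-2$ by rescaling $a$. Put

$$N=\lfloor q\rfloor,\qquad k=\sqrt{q^2-N^2},\qquad D=\frac{\mu_c|W''(q)|\,k^2}{2q^2}.$$

Let $s_0,s_1\in C^\infty(\mathbb R)$ satisfy two conditions:

- outside a compact set, $s_1=0$ and $s_0=-b$ for some $b>1$;
- $s_0=s_1=0$ on an interval of length greater than $\pi\sqrt D$.

With the slow variable $X=\varepsilon x_1$, we take

$$S(x_1)=\varepsilon s_0(X)+\varepsilon s_1(X)\cos\lambda x_1,\qquad \mu=\mu_c(1+\varepsilon^2). \tag{14}$$

The level $-\varepsilon b$ represents darkness, and the interval where $s_0=s_1=0$ is a uniformly lit annulus. The second term is the tunnel pattern, which may be placed on either side of that annulus. For small $\varepsilon$ we have $\mu f'(-\varepsilon b)<\mu_c$. So the uniform state in the dark is linearly stable, and there is no spontaneous Turing instability.

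**Theorem 6.** *Assume (13). There is a discrete set in $(0,\infty)$, depending only on $\omega$, such that the following hold for every $\lambda>0$ outside it and all sufficiently small $\varepsilon>0$.*

*(i) The stimulus (14) has a chiral stable after-image*

$$a_*=\varepsilon\big[s_0(X)+\Gamma s_1(X)\cos\lambda x_1+2A(X)\cos(kx_1+Nx_2)\big]+O(\varepsilon^2) \tag{15}$$

*in $L^\infty(M)$. Here $\Gamma=(1-\mu_cW(\lambda))^{-1}$, and $A$ is a positive Schwartz function independent of $\varepsilon$. In particular, Theorem 3(iii) applies to every annulus $P$ satisfying (A).*

*(ii) Fix $X_1<X_2$ with $s_1(X_1)\ne0$, and let $P=(X_1/\varepsilon+y,\,X_2/\varepsilon)$. Then $\tau\ne0$ for all $y\in[0,2\pi/\lambda]$ outside a set whose measure tends to $0$ with $\varepsilon$. For these $y$, and for $\nu$ outside a discrete set, the flicker $\delta\cos\nu t$ rotates the pattern with mean angular velocity $C\delta^2+O(\delta^3)$ as $\delta\to0$, where $C\neq0$.*

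On the lit annulus, the binary pattern of (15) is, to leading order, a fan with $N$ black blades. The blades are logarithmic spirals making the angle $\arccos(N/q)$ with the rays. This angle tends to $0$ as $q\to\infty$, that is, when interactions are short compared with the size of V1. By Theorem 3(ii), a mirror symmetric fan could not rotate. The condition $s_1(X_1)\neq0$ says that the flicker reaches the blurred border of the tunnel.

The proof of (i) is a Ginzburg–Landau reduction in the manner of Newell and Whitehead (1969). The selection of stripe orientation by the border of a supercritical region was studied by Rapp et al. (2016).

**Proof of (i).** Let $h$ be the inverse of $f$ near $0$, so that $h(s)=s+s^3/3+O(s^5)$. Writing $a=h(\varepsilon w)$, we must solve

$$\mathcal N(w):=\varepsilon^{-3}\big(h(\varepsilon w)-\mu\varepsilon Kw-S\big)=0 .$$

Put $\Lambda=1-\mu_cK$. For bounded $w$,

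$$\mathcal N'(w)=\varepsilon^{-2}\big(h'(\varepsilon w)-\mu K\big)=(\varepsilon^{-2}+1)\Lambda-1+w^2+O(\varepsilon^2). \tag{16}$$

*Step 1: critical modes and norms.* The symbol $\Lambda(\xi)\ge0$ vanishes exactly on the finite set
$$\Xi=\{\xi\in\mathbb R\times\mathbb Z:|\xi|=q\}.$$
For $\xi\in\Xi$ we have $\Lambda(\xi_1+\eta,\xi_2)=D_\xi\eta^2+O(\eta^3)$, with $D_\xi=D\xi_1^2/k^2\ge D>0$. Let $\xi_*=(k,N)\in\Xi$.

The vector $\xi_*$ is not a difference of two points of $\Xi$. Otherwise three points of $\Xi$, with second components $N$, $n$ and $-N-n$, would sum to zero. This would force $\frac34q^2=N^2+Nn+n^2$, contrary to (13). Also, $2\xi_*=\xi-\xi'$ with $\xi,\xi'\in\Xi$ forces $\xi=-\xi'=\xi_*$.

By excluding finitely many $\lambda$, we ensure that for $1\le|j|\le3$ neither $(j\lambda,0)$ nor $\xi_*+(j\lambda,0)$ belongs to $\Xi\cup(\Xi-\Xi)$.

On $L^2(M)$ we use

$$(v,v')=\frac{\varepsilon}{2\pi}\int vv',\qquad |v|^2=(v,v),\qquad \|v\|^2=|v|^2+\varepsilon^{-2}(\Lambda v,v),$$

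and the dual norm $\|R\|_*=\sup_v (R,v)/\|v\|\le|R|$. The following facts hold uniformly in $\varepsilon$.

- (F1) $\|Kv\|_\infty\le C\|v\|$. This follows from Cauchy–Schwarz in Fourier space, since the integral of $W^2/(1+\varepsilon^{-2}\Lambda)$ over $\mathbb R\times\mathbb Z$ is $O(\varepsilon)$.
- (F2) If $m$ is a Schwartz function and $\xi\notin\Xi$, then $\|m(X)e^{i\xi\cdot x}\|_*=O(\varepsilon)$. This follows from Plancherel's identity.
- (F3) For such $m$ and any $\xi\in\mathbb R\times\mathbb Z$, Taylor expansion of the symbol gives, in both $|\cdot|$ and $L^\infty$,
$$\Lambda(me^{i\xi\cdot x})=\big(\Lambda(\xi)m-i\varepsilon\partial_1\Lambda(\xi)m'-\tfrac{\varepsilon^2}2\partial_1^2\Lambda(\xi)m''\big)e^{i\xi\cdot x}+O(\varepsilon^3).$$

*Step 2: approximate solution.* Put $r=1-s_0^2-\Gamma^2s_1^2/2$. Outside a compact set, $r$ is a negative constant. So the functional
$$\int \big(DA'^2-rA^2+\tfrac12A^4\big)\,dX$$
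has a non-negative minimiser in $H^1(\mathbb R)$. The minimum is negative, because $r=1$ on an interval longer than $\pi\sqrt D$. The minimiser $A$ is therefore positive. It is smooth, decays exponentially with all its derivatives, and satisfies

$$\mathsf HA=0,\qquad \mathsf H:=-D\partial_X^2-r+A^2. \tag{17}$$

Since $A>0$, the operator $\mathsf H$ is non-negative, and $0$ is a simple eigenvalue. It lies below the essential spectrum $[b^2-1,\infty)$.

Let $w_0$ be the bracket in (15), put $\tilde s_0=\varepsilon^{-1}f(\varepsilon s_0)$, and set

$$w_1=w_0+(\tilde s_0-s_0)-\varepsilon\Gamma^2\partial_1\Lambda(\lambda,0)\,s_1'(X)\sin\lambda x_1=w_0+O(\varepsilon).$$

We have $h(\varepsilon\tilde s_0)=\varepsilon s_0$, and $K$ annihilates constants. By (F3), the terms of order $\varepsilon^{-2}$ and $\varepsilon^{-1}$ in $\mathcal N(w_1)$ cancel. What remains is a finite sum of terms $m(X)e^{i\xi\cdot x}$ with $m$ Schwartz, plus an error $O(\varepsilon)$ in $|\cdot|$ and $L^\infty$.

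The frequencies in this sum are $(j\lambda,0)$ and $\pm\xi_*+(j\lambda,0)$ with $|j|\le3$, together with frequencies satisfying $|\xi_2|\ge2N>q$. Only $\pm\xi_*$ lie in $\Xi$, and their coefficient is $\mathsf HA=0$. By (F2),

$$\|\mathcal N(w_1)\|_*=O(\varepsilon),\qquad \|\mathcal N(w_1)\|_\infty=O(1). \tag{18}$$

*Step 3: coercivity.* Let $\zeta=A(X)\sin(\xi_*\cdot x)$. We claim that if $\|w-w_0\|_\infty=O(\varepsilon)$, then for small $\varepsilon$

$$(\mathcal N'(w)v,v)\ge c\|v\|^2\qquad\text{whenever }(v,\zeta)=0. \tag{19}$$

Decompose
$$v=\sum_{\xi\in\Xi}B_\xi(X)e^{i\xi\cdot x}+v^\sharp ,$$
where the $\xi$-th term contains the frequencies within $\sqrt\varepsilon$ of $\xi$. Then $B_{-\xi}=\bar B_\xi$ and $|v^\sharp|^2\le C\varepsilon\|v\|^2$. Also,

$$\varepsilon^{-2}(\Lambda v,v)=\sum_\xi(D_\xi+o(1))\|B_\xi'\|_2^2+\varepsilon^{-2}(\Lambda v^\sharp,v^\sharp).$$

In $((w_0^2-1)v,v)$, the terms containing $v^\sharp$ are $o(1)\|v\|^2$. Each remaining term has a total frequency. If this frequency is non-zero, the term either vanishes on integration in $x_2$, or is $O(\varepsilon)\|v\|^2$ after an integration by parts in $X$.

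By Step 1, only two parts of $w_0^2-1$ contribute terms of total frequency zero. These are the non-oscillating part $2A^2-r$ and the part $2A^2\cos(2\xi_*\cdot x)$. Write $B_{\xi_*}=B_1+iB_2$ with $B_1,B_2$ real, and let $\langle\cdot,\cdot\rangle$ now denote the product of $L^2(\mathbb R)$. By (16),

$$\begin{aligned}(\mathcal N'(w)v,v)\ge{}&2\langle(\mathsf H+2A^2)B_1,B_1\rangle+2\langle\mathsf HB_2,B_2\rangle\\&+\sum_{\xi\ne\pm\xi_*}\langle(\mathsf H+A^2)B_\xi,B_\xi\rangle+\varepsilon^{-2}(\Lambda v^\sharp,v^\sharp)-o(1)\|v\|^2 .\end{aligned}$$

The operator $\mathsf H+A^2$ is coercive on $H^1(\mathbb R)$, and $\mathsf H$ is coercive on the orthogonal complement of $A$. The condition $(v,\zeta)=0$ gives $\langle A,B_2\rangle=o(1)\|v\|$. This proves (19).

*Step 4: exact solution.* Given $R\in\mathcal X$, (19) and the Lax–Milgram theorem give $v\perp\zeta$ and $t\in\mathbb R$ with
$$\mathcal N'(w_1)v=R+t\zeta,\qquad \|v\|\le C\|R\|_* .$$
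Testing against $\zeta$ gives $|t|\le C\|R\|_*$. Since $h'(\varepsilon w_1)v=\mu Kv+\varepsilon^2(R+t\zeta)$, fact (F1) yields

$$\|v\|+\|v\|_\infty\le C\big(\|R\|_*+\varepsilon^2\|R\|_\infty\big).$$

Because $h''(0)=0$, the remainder $\mathcal N(w_1+v)-\mathcal N(w_1)-\mathcal N'(w_1)v$ is a pointwise function of $v$ with Lipschitz constant $O(\|v\|_\infty)$. By (18) and the contraction principle, there are $t\in\mathbb R$ and $w=w_1+v$ with
$$\mathcal N(w)=t\zeta,\qquad \|v\|+\|v\|_\infty=O(\varepsilon).$$

This equation and $w-\tilde s_0\in L^2$ show that $\partial_2w\in L^2$. Moreover $(\mathcal N(w),\partial_2w)=0$. Indeed, the local and radial terms integrate to zero on each circle, and $K\partial_2$ is antisymmetric. On the other hand,

$$(\zeta,\partial_2w)=-(\partial_2\zeta,w)=-N\|A\|_2^2+O(\varepsilon)\ne0 .$$

Hence $t=0$, and $a_*=h(\varepsilon w)$ is a stationary state satisfying (15).

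The operator $\mathcal H=\varepsilon^2\mathcal N'(w)$ is coercive on $\zeta^\perp$ by (19), and it annihilates $\partial_2w\notin\zeta^\perp$. It is therefore non-negative, with $0$ as a simple isolated eigenvalue. So $a_*$ is a stable after-image.

Finally, the $N$-th Fourier coefficient of $a_*$ in $x_2$ is $\varepsilon A(X)e^{ikx_1}+O(\varepsilon^2)$. A mirror symmetry would confine this coefficient to a fixed real line in $\mathbb C$. This is impossible, since $k>0$ and $A>0$. ∎

**Proof of (ii).** Write $P=(l_1,l_2)$ and $g=1-\varepsilon^2\gamma$, so that $\gamma=w_0^2+O(\varepsilon)$ uniformly. Integrating by parts in $x_2$ and using $|P|=O(1/\varepsilon)$, we find

$$\tau=-2\varepsilon^4\int\gamma\,(K\mathbf 1_P)\,\partial_2K(\gamma\mathbf 1_P)+O(\varepsilon^5).$$

Now $K\mathbf 1_P=Q(x_1-l_1)-Q(x_1-l_2)$, and $Q$ has Gaussian decay. So only the two edges of $P$ contribute. Up to $O(\varepsilon)$, the edge $l_2$ contributes a number $E_2$ that does not depend on $l_1$.

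Near $l_1$ we may freeze the slow variable at $X_1$, again with error $O(\varepsilon)$. After a translation and a rotation, the contribution of this edge is

$$E_1(\vartheta)=\int\gamma_1\,Q(x_1)\,\partial_2K(\gamma_1\mathbf 1_{\{x_1>0\}}),\qquad\vartheta=\lambda l_1,$$

where
$$\gamma_1=\big(m(x_1)+2A\cos(\xi_*\cdot x)\big)^2,\qquad m(x_1)=s_0+\Gamma s_1\cos(\lambda x_1+\vartheta),$$
and $s_0$, $s_1$, $A$ are evaluated at $X_1$.

The angular frequency $0$ of $\gamma_1$ does not contribute, and the frequencies $\pm2N$ do not depend on $\vartheta$. The frequencies $\pm N$ contribute

$$16\pi NA^2\iint_{x'>0}m(x)m(x')\,Q(x)\,\omega_N(x-x')\sin\big(k(x-x')\big)\,dx\,dx'.$$

Thus $E_1$ is a trigonometric polynomial in $\vartheta$. Its coefficient of $e^{2i\vartheta}$ is $2\pi NA^2\Gamma^2s_1^2J(\lambda)$, where

$$J(\lambda)=\int_{\mathbb R} j(s)e^{i\lambda s}\,ds,\qquad j(s)=\int_{-\infty}^sQ\Big(\frac{s+\eta}2\Big)\,\omega_N(\eta)\sin(k\eta)\,d\eta .$$

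The function $j$ is continuous and has Gaussian decay, so $J$ is entire. Take $s\in(\pi/k)\mathbb Z$ sufficiently negative. Then $\eta\mapsto Q((s+\eta)/2)\,\omega_N(\eta)$ is positive and strictly increasing on $(-\infty,s)$. Splitting the integral at the zeros of the sine gives an alternating series with strictly decreasing terms, so $j(s)\ne0$. Hence $J\not\equiv0$, and we add its positive zeros to the excluded values of $\lambda$.

For the remaining $\lambda$, the trigonometric polynomial $E_1$ is non-constant and independent of $\varepsilon$, and
$$\tau=-2\varepsilon^4\big(E_1(\vartheta)+E_2+O(\varepsilon)\big).$$
The set of $\vartheta\in\mathbb T$ with $|E_1(\vartheta)+E_2|\le C\varepsilon$ has measure tending to $0$, uniformly in $E_2$. This proves the assertion on $\tau$. Proposition 5 gives the rest. ∎

## 5. Conclusions

In the one-layer equation (NF), a stable after-image of a radial stimulus can rotate only if the input varies in time. Under (A), weak flicker can rotate it exactly when it is chiral. Near the Turing threshold, a tunnel stimulus can produce such a pattern by spontaneous symmetry breaking. Within this model, the suggestion of Tamekue et al. (2024) is therefore correct: flicker accounts for the motion, and neither adaptation nor delay is needed. The model also predicts that the illusory fan has a handedness, and that reversing it reverses the rotation.

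Several restrictions remain. The flicker is weak, and in Theorem 6 how weak it must be depends on $\varepsilon$. The fan there is created by the time-averaged input, whose edges are blurred, and the oscillating part only moves it. Its stability is local, so other percepts may coexist with it. We have not compared the speed (12) with psychophysical data. It remains open whether strong flicker can make a mirror symmetric pattern rotate by first destabilising it.
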